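# Intervention Size and the Order of the Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on one variable at a time reveal the graph of a linear or noisy-or model despite latent confounding. In both models the causes add on some scale. We ask how many variables must be manipulated at once when causes add on the scale of an arbitrary known link function $g$. The answer is governed by the least order $m$ of a linear differential equation with constant coefficients satisfied by $g'$. Interventions on $m$ variables are necessary in the worst case, and interventions on $2m-1$ variables suffice, however large and dense the graph. The lower bound is attained for every $m$, and the upper bound for every $m\ge4$. If there is no such equation, as for the logistic and probit links, then in the worst case all variables but one must be manipulated together.

## 1 INTRODUCTION

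Suppose a city wants to know whether job training lowers re-offending directly, or only by way of employment, housing and other measured circumstances. Randomizing the training establishes its total effect. Conditioning on the circumstances does not isolate the direct effect, since unmeasured traits may influence both them and the outcome. The city could set all the circumstances by intervention too, but such an experiment is hardly feasible. Without assumptions on functional form it may be unavoidable: some structures on $N$ variables can be told apart only by manipulating $N-1$ of them at once (Eberhardt 2013).

Two assumptions are known to remove the difficulty.

**Theorem 1.1** (Single Interventions). *In an acyclic linear model with latent confounding (Eberhardt & Scheines n.d., Hyttinen et al. 2012), and in a noisy-or model with dependent disturbances (Hyttinen et al. 2011), passive observation and the $N$ single-variable experiments determine the graph.*

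Eberhardt and Scheines conjectured that their linear result extends to discrete models whose causes do not interact, and that something like additivity is the essential assumption. But additivity is relative to a scale. The causes in a noisy-or model add on the scale $-\log(1-p)$, and those in a logistic model add on the scale of log odds. We therefore ask what each choice of scale costs the experimenter. We will see that every positive integer is the exact intervention size required by some scale, and that the most common scales save nothing in the worst case.

## 2 ADDITIVITY AND INTERVENTION SIZE

A *link* is a continuous, strictly increasing function $g:I\to(0,1)$ on an open interval $I$.

**Definition 2.1** (Additive Model). *A $g$-model on $N$ binary variables consists of a directed acyclic graph, a nonzero coefficient $\beta_{uv}$ for each edge $u\to v$, and a vector $H$ of latent offsets with an arbitrary joint distribution. Given $H$, the variables are drawn in causal order with*
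$$P(X_v=1\mid H,\text{ earlier variables})=g\Big(H_v+\sum_{u\to v}\beta_{uv}X_u\Big).$$
*Almost surely the argument lies in $I$ for every configuration of the parents.*

An experiment of size $k$ sets $k$ variables to chosen values and yields the joint distribution of the others. Let $\kappa(g,N)$ be the least $k$ such that any two $g$-models on $N$ variables that agree in all experiments of size at most $k$ have the same graph. Let $\kappa(g)=\sup_N\kappa(g,N)$. The link is known, the causal order is unknown, and faithfulness is not assumed.

Always $\kappa(g,N)\le N-1$: when all other variables are set, monotonicity makes a variable respond to exactly its parents.

**Definition 2.2** (Order). *The order of $g$ is the least degree $m$ of a nonzero polynomial $\chi$ such that $\chi(D)g'=0$ on $I$, where $D=d/dt$ in the sense of distributions. If there is no such polynomial, $m=\infty$.*

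The links of finite order are the exponential polynomials. Order one comprises the affine links and the links $a+ce^{\lambda t}$, including the noisy-or link $1-e^{-t}$. The angular link $\sin^2t$ has order two, and $t^m$ has order $m$.

Every link defined on all of $\mathbb R$ has infinite order, because a bounded exponential polynomial on $\mathbb R$ is almost periodic and so cannot be strictly increasing. This covers the logistic, probit and complementary log-log links.

**Theorem 2.3** (Finite Order). *If $g$ has finite order $m$, then $m\le\kappa(g)\le2m-1$.*

**Theorem 2.4** (Large or Infinite Order). *If $N\ge2$ and $g$ has order at least $2^{N-2}$, then $\kappa(g,N)=N-1$.*

So interventions of bounded size suffice exactly for exponential polynomials, and single interventions suffice exactly for order one. The gap in Theorem 2.3 reflects real differences between links of the same order.

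**Theorem 2.5** (Both Bounds Are Attained).

*(a) For $g(t)=t^m$ on $(0,1)$, $\kappa(g)=m$.*

*(b) Let $g$ have finite order $m$. Every $t_0\in I$ outside a discrete set lies in an open interval $J$ with $\kappa(g|_J)=m$.*

*(c) Let $m\ge4$, and let $C>0$ be small enough that*
$$g(t)=C\sum_{l=1}^m\binom{m-1}{l-1}^2\frac{e^{lt}}{\sinh l}$$
*is a link on $(-2,2)$. Then $g$ has order $m$ and $\kappa(g)=2m-1$.*

Section 3 proves the upper bounds and Section 4 the lower bounds.

### 2.1 EXAMPLE

Let $g(t)=t^2$. Suppose $X$ influences $Y$ through mediators $M_1,\dots,M_n$, listed in causal order, whose coefficients $\beta_1,\dots,\beta_n$ on $Y$ have already been found. We want to know whether the coefficient $\beta$ of $X$ on $Y$ is zero.

Put $b=\beta_n$ and $W=\sum_{i<n}\beta_iM_i$. We cannot control $W$, but we observe it, and we can subtract it inside the link by the identity
$$(t-w)^2=(1+w/b)\,t^2-(w/b)(t+b)^2+w(w+b).$$
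Write $E_{x,v}$ for expectation when $X$ is set to $x$ and $M_n$ to $v$. The joint law of $(H_Y,W)$ does not depend on $v$. Taking $t=H_Y+\beta x+W$ gives
$$E(H_Y+\beta x)^2=E_{x,0}[(1+W/b)Y]-E_{x,1}[(W/b)Y]+E_{x,0}[W(W+b)].$$
The left side is what we would see after setting all $n$ mediators to zero, and it depends on $x$ just in case $\beta\ne0$. The right side uses interventions on two variables.

## 3 ALGORITHMS

Throughout this section $g$ has finite order $m$ and is extended analytically to $\mathbb R$. Let
$$V=\{f:\chi(D)f'=0\}.$$
This space is closed under translation and has dimension $m+1$. By minimality of $m$, a basis is $1,g,g',\dots,g^{(m-1)}$. It follows that $1$ and the translates of $g$ span $V$. Every $f\in V$ is therefore bounded on $I$, so all expectations below exist.

For $f\in V$, the function $\chi(D)f$ is a constant $\ell(f)$. The functional $\ell$ is invariant under translation, and its kernel $V_0$ has dimension $m$. For any random $K\in I$, the function $t\mapsto Eg(K+t)$ lies in $g+V_0$.

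We first recover the causal order, as Eberhardt and Scheines do.

**Lemma 3.1** (Causal Order). *Single interventions determine the ancestor relation.*

*Proof.* If setting $X$ changes the distribution of $Y$, then $X$ is an ancestor of $Y$. Conversely, suppose the edge $X\to Y$ is the only directed path from $X$ to $Y$. Then setting $X$ does not affect the joint law of $H_Y$ and the other parents of $Y$, so by monotonicity it changes the distribution of $Y$. The ancestor relation is the transitive closure of such edges. ∎

**Proof of the upper bound in Theorem 2.3.** Take two models that agree in all experiments of size at most $2m-1$. By Lemma 3.1 they have a common causal order. Fix a variable $Y$ with predecessors $X_1,\dots,X_n$. Denote its offsets in the two models by $H,\tilde H$ and its coefficients by $\beta_i,\tilde\beta_i$, with zero for absent edges.

On $V\times V$ define $\tau_i(f,\tilde f)=(f(\cdot+\beta_i),\tilde f(\cdot+\tilde\beta_i))$, and put
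$$U_{n+1}=\operatorname{span}\{(1,1),(g,g)\},\qquad U_i=U_{i+1}+\tau_iU_{i+1},\qquad d_i=\dim U_i-2.$$
Each $U_i$ lies in the hyperplane $\ell(f)=\ell(\tilde f)$, which has dimension $2m+1$. Hence $d_i\le2m-1$.

For $F=(f,\tilde f)$, an intervention $a$ on variables before $X_i$, and $x\in\{0,1\}^{i-1}$, let
$$\Delta_i(F,a,x)=E_a\Big[1_{X_{<i}=x}\,f\Big(H+\sum_{l<i}\beta_lx_l\Big)\Big]-\tilde E_a\Big[1_{X_{<i}=x}\,\tilde f\Big(\tilde H+\sum_{l<i}\tilde\beta_lx_l\Big)\Big].$$
We claim that this vanishes whenever $F\in U_i$ and $a$ has size at most $2m-1-d_i$. For $i=n+1$ the claim says that observable probabilities agree. We proceed downward in $i$.

If $d_i=d_{i+1}$, then $U_i=U_{i+1}$ is invariant under $\tau_i^{-1}$. Summing over the observed value of $X_i$ gives
$$\Delta_i(F,a,x)=\Delta_{i+1}(F,a,(x,0))+\Delta_{i+1}(\tau_i^{-1}F,a,(x,1))=0.$$
If $d_i>d_{i+1}$, we can afford to intervene on $X_i$. For $F\in U_{i+1}$ and $v\in\{0,1\}$,
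$$\Delta_i(\tau_i^vF,a,x)=\Delta_{i+1}(F,a\cup\{X_i=v\},(x,v))=0.$$
This proves the claim.

For every $x\in\{0,1\}^n$, the space $U_1$ contains $\tau_1^{x_1}\cdots\tau_n^{x_n}(g,g)$. So $Eg(H+\beta\cdot x)=\tilde Eg(\tilde H+\tilde\beta\cdot x)$ for all $x$. By monotonicity, $\beta_i=0$ if and only if $\tilde\beta_i=0$. ∎

This argument pays for two unknown sets of coefficients. If the coefficients of the last few parents can be read off directly, about half of the cost disappears. Call $(K,\beta)$ *admissible* if the entries of $\beta$ are nonzero and, almost surely, $K+\beta\cdot x\in I$ for all binary $x$.

**Definition 3.2** (Rigid Link). *A link of order $m$ is rigid if both conditions below hold.*

*(R1) For admissible $(K,\beta)$ with $\beta\in\mathbb R^m$, the numbers $Eg(K+\beta\cdot x)$, $x\in\{0,1\}^m$, determine $\beta$.*

*(R2) For admissible $(K,\beta)$ with $\beta\in\mathbb R^{m-1}$, the functions $1$ and $g(\cdot+\beta\cdot x)$, $x\in\{0,1\}^{m-1}$, span $V$.*

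**Algorithm 3.3** (Rigid Links). *Find a causal order by Lemma 3.1. For each $Y$ with predecessors $X_1,\dots,X_n$, do the following for $i=n,\dots,1$. Here $A$ is the set of parents of $Y$ found so far.*

1. *If $|A|<m$, intervene on $A\cup\{X_i\}$. Declare $X_i$ a parent if $P(Y=1)$ depends on its value. If it is the $m$th parent found, obtain all $m$ coefficients by (R1). Proceed to the next $i$.*
2. *Otherwise let $S$ consist of the $m-1$ members of $A$ that are latest in the causal order. Put $W=\sum_{l\in A\setminus S}\beta_lX_l$ and intervene on $S\cup\{X_i\}$.*
3. *For each setting $v$ of $X_i$ and each value $w$ of $W$, use (R2) to determine the linear functional $\Lambda_{v,w}$ on $V$ with*
$$\Lambda_{v,w}(1)=P_{v,x_S}(W=w),\qquad\Lambda_{v,w}\big(g(\cdot+\beta_S\cdot x_S)\big)=P_{v,x_S}(W=w,Y=1).$$
4. *Put $\varphi_v(t)=\sum_w\Lambda_{v,w}(g(\cdot-w+t))$. Let $\beta_i$ be the number such that $\varphi_0(\beta_i)=\varphi_1(0)$ and $\varphi_0$ is strictly increasing between $0$ and $\beta_i$. Declare $X_i$ a parent if $\beta_i\ne0$.*

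**Lemma 3.4** (Correctness). *For a rigid link, the algorithm finds the graph using $O(N^2)$ intervention sets, each of size at most $m$.*

*Proof.* Let $K=H_Y+\sum_{l<i}\beta_lX_l$. Its law is unaffected by the interventions at stage $i$. Step 1 measures $Eg(K+\beta_ix_i+\beta_A\cdot x_A)$, so it is correct.

In step 3, the members of $S$ come after all observed variables appearing in $K$ and $W$. Hence
$$\Lambda_{v,w}(f)=E_v[1_{W=w}f(K+\beta_iv+w)],\qquad\text{and so}\qquad\varphi_v(t)=Eg(K+\beta_iv+t).$$
The true $\beta_i$ meets both conditions of step 4, because $K$ and $K+\beta_i$ lie in $I$. If two numbers meet them, then $\varphi_0$ is strictly increasing on an interval containing both, so they coincide. ∎

**Proof of the upper bound in Theorem 2.5(a).** Here $V$ consists of the polynomials of degree at most $m$. Each difference operator with nonzero step lowers the degree by exactly one, which gives (R2).

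Let $\mu=EK+\frac12\sum_l\beta_l$, which is positive. The mixed difference of $E(K+\beta\cdot x)^m$ in all coordinates is $m!\prod_l\beta_l$. The mixed difference in all coordinates but $i$, averaged over $x_i$, is $m!\,\mu\prod_{l\ne i}\beta_l$. The data thus give $\prod_l\beta_l$ and every $\beta_i/\mu$. These determine $\mu^m$, hence $\mu$ and $\beta$. This is (R1). ∎

**Proof of the upper bound in Theorem 2.5(b).** Write $\chi(s)=\sum_jc_js^j$. The analytic functions $g'$ and $\chi'(D)g'=\sum_jjc_jg^{(j)}$ are not identically zero, the second by minimality of $m$. Let $t_0$ be a zero of neither. We show that $g|_J$ is rigid for small $J\ni t_0$.

For $\varphi\in g+V_0$ and $T\subseteq\{1,\dots,m\}$, the mixed difference of $\varphi(\beta\cdot x)$ at $x=0$ in the coordinates $T$ is
$$\delta_T=A_T\prod_{i\in T}\beta_i,\qquad A_T=\int_{[0,1]^T}\varphi^{(|T|)}\Big(\sum_{i\in T}s_i\beta_i\Big)\,ds.$$
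Define
$$\Psi(\varphi,\beta)=\Big(\delta_{\{1\}},\dots,\delta_{\{m\}},\ \varphi(0),\ \Big(\frac{A_{\{1,\dots,j\}}}{A_{\{1\}}\cdots A_{\{j\}}}\Big)_{j=2}^m\Big).$$
This map is smooth near the point $(g(t_0+\cdot),0)$. When all $\beta_i\ne0$, it is a function of the values $\varphi(\beta\cdot x)$, since each ratio is unchanged on replacing $A$ by $\delta$.

Let $(\xi,\gamma)\in V_0\times\mathbb R^m$ lie in the kernel of the derivative of $\Psi$ at that point. The first $m$ coordinates give $\gamma=0$. With $\sigma=\xi'(0)/g'(t_0)$, the others give $\xi^{(j)}(0)=\sigma jg^{(j)}(t_0)$ for $0\le j\le m$. Then
$$0=(\chi(D)\xi)(0)=\sigma\sum_jjc_jg^{(j)}(t_0),$$
so $\sigma=0$ and $\xi=0$. Hence $\Psi$ is injective on a neighborhood of the point. For small $J$, every admissible pair $(Eg(K+\cdot),\beta)$ lies in that neighborhood. This proves (R1).

As $\beta\to0$, the $j$th mixed difference of $g$, divided by $\beta_1\cdots\beta_j$, tends to $g^{(j)}$ in $V$. Since $1,g,\dots,g^{(m-1)}$ is a basis, (R2) also holds for small $J$. ∎

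## 4 INDISTINGUISHABLE MODELS

We construct pairs of models whose graphs differ in one edge $X\to Y$. The order of the link enters through the following fact.

**Lemma 4.1** (Independent Translates). *Let $d$ be an integer with $1\le d\le m$, and let $n\ge d-1$. There are a compact interval $I_0$ and $b>0$, with $I_0+[0,nb]\subset I$, such that $1$ together with any $d$ consecutive functions among $g(\cdot+jb)$, $0\le j\le n$, is linearly independent on $I_0$.*

*Proof.* The polynomials $p$ of degree less than $d$ with $p(D)g'=0$ on the interior of a compact interval form a subspace. These subspaces shrink as the interval grows and have trivial intersection. So the subspace is trivial for some interval $I_0$.

Suppose independence fails for a sequence $b\to0$. We may assume that it fails at a fixed starting index $c$. With $\Delta_b$ the forward difference, the dependence says that
$$\sum_{i<d}p_i(b)\,b^{-i}\Delta_b^ig(\cdot+cb)$$
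is constant on $I_0$ for some unit vector $p(b)$. Pass to a convergent subsequence, differentiate, and take the limit in distributions. This yields a nonzero $p$ with $p(D)g'=0$ on the interior of $I_0$, a contradiction. ∎

### 4.1 HIDING AN EDGE

Each construction starts from a network $Z$ with a root $X$ and offsets $h\in I_0^Z$. A configuration of $Z$ has a *score* $j\in\{0,\dots,n\}$, which is a weighted sum of variables other than $X$. We then add a sink $Y$ that responds to the score.

An *event* $e=(S,z)$ is a set $S\subseteq Z$ of at most $k$ intervened variables together with a configuration $z$. Write $x(e)$ and $j(e)$ for its value of $X$ and its score, and put
$$L_e(h)=\prod_{v\notin S}P(z_v\mid z_{\mathrm{pa}(v)},h_v).$$
Fix $h^1,\dots,h^Q$ such that the vectors $(L_e(h^q))_e$ span all vectors $(L_e(h))_e$. In every model below, the offsets of $Z$ are uniform on these points. Two such models agree in all experiments of size at most $k$ if they give each event the same joint probability with $Y=1$.

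Given coefficients $r_e$ and a finitely supported signed measure $\nu$ on offsets, define vectors $R_0(\nu),R_1(\nu)$, indexed by scores, by
$$R_x(\nu)_j=\sum_{e:\,x(e)=x,\ j(e)=j}r_e\int L_e\,d\nu.$$
Given also elements $a_0,\dots,a_n$ of a vector space, put $\bar R_x(\nu)=\sum_jR_x(\nu)_ja_j$. Call $r$ a *relation* if $\bar R_0+\bar R_1$ vanishes identically. Unless stated otherwise, $a_j$ is the function $g(\cdot+jb)$ on $I_0$, taken modulo constants.

**Lemma 4.2** (Hidden Edge). *If every relation has $\bar R_1=0$, then two $g$-models whose graphs differ in the edge $X\to Y$ agree in all experiments of size at most $k$.*

*Proof.* Choose a finite set $F$ in the interior of $I_0$ such that any combination of $1$ and the $g(\cdot+jb)$ that vanishes on $F$ vanishes on $I_0$. Let $\lambda$ be uniform on $F$, and take $\varepsilon>0$ with $F+\varepsilon\subset I_0$.

In the first model, $H_Y$ is independent of the other offsets with law $\lambda$, and $Y$ has response $g(H_Y+bj+\varepsilon X)$. In the second, the response is $g(H_Y+bj)$, and given $h^q$ the law of $H_Y$ is $\lambda+\rho_q$, where $\rho_q$ is a signed measure on $F$ of mass zero. The models agree if, for all $e$,
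$$\sum_qL_e(h^q)\int g(t+bj(e))\,d\rho_q=x(e)\sum_qL_e(h^q)\int\big[g(t+\varepsilon+bj(e))-g(t+bj(e))\big]\,d\lambda.$$
Suppose $r$ annihilates the left side for all $(\rho_q)$. Then each function $\sum_er_eL_e(h^q)g(\cdot+bj(e))$ is constant on $F$, hence on $I_0$. So $r$ is a relation. By hypothesis the part of each sum with $x(e)=1$ is also constant, so $r$ annihilates the right side.

The linear system is therefore solvable. Its right side tends to zero with $\varepsilon$, so for small $\varepsilon$ it has a solution with every $\lambda+\rho_q$ positive. ∎

To check the hypothesis, we evaluate relations on convenient signed measures. These serve only as test functionals and need not describe models.

A *mechanism* for $v$ is a finitely supported signed measure on $h_v$. It has a mass and a table $p(\cdot\mid\text{parents})$, obtained by integration, with $p(0\mid\cdot)+p(1\mid\cdot)$ equal to the mass. For a product of mechanisms, $\int L_e\,d\nu$ is the product of the masses of the intervened variables and the table entries of the others.

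In our networks, distinct parent configurations contribute distinct values in $\{0,b,\dots,(d-1)b\}$. By Lemma 4.1 we may therefore prescribe the mass and all values $p(1\mid\cdot)$ freely. We use two kinds of mechanism:

- A *deterministic* mechanism has mass one and outputs a prescribed function of the parents.
- A *probe* has mass zero, with $p(1\mid\cdot)$ equal to $1$ at one parent configuration and $0$ at the others.

Every mechanism for $X$ acts as a linear combination of the two constant ones. So from now on fix $X$ at a constant $x$, and write $R^+=R_x$ and $R^-=R_{1-x}$. An event contributing to $R^-$ must intervene on $X$, which leaves at most $k-1$ other interventions. To apply Lemma 4.2, it suffices to show that $\bar R^-=0$ for each $x$.

We also have the following observation.

(∗) *If $X$ is the only parent of $v$, then for a relation, $\bar R^-$ depends on the mechanism of $v$ only through its mass.*

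Indeed, the probe at $x$ annihilates $R^-$. The probe at $1-x$ annihilates $R^+$, and hence $\bar R^-$.

### 4.2 THE LOWER BOUNDS

**Proof of Theorem 2.4.** Let $k=N-2$ and $d=2^k$. Give $X$ children $M_1,\dots,M_k$, each with coefficient $b$, and use the score $\sum_i2^{i-1}M_i$. All the $a_j$ are linearly independent.

By (∗), $\bar R^-$ takes a single value on products of mechanisms of mass one. Make the $M_i$ constant at some $u\in\{0,1\}^k$. With $k-1$ interventions the complementary configuration cannot be reached, so the coefficient of its $a_j$ is zero. As $u$ is arbitrary, $\bar R^-=0$. (For $k=0$, no event contributes to $R^-$.) Lemma 4.2 applies. ∎

Taking $N=2$ and $N=3$ proves $\kappa(g)\ge m$ for $m=1$ and $m=2$.

**Order three.** Take $k=2$, $d=3$, and three chains $X\to P_i\to Q_i$ with coefficients $b$. The score counts the ones among the six variables $P_i,Q_i$. By (∗), we may make each $P_i$ either constant without changing $\bar R^-$. The mechanisms of $Q_i$ are spanned by the constant $0$ and two probes.

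Suppose $Q_1$ carries the probe at $P_1=p$. Make $P_1$ constant at $1-p$, so that the one available intervention must be spent on it. If another $Q_i$ carries a probe, the same device leaves no contributing event. Otherwise $Q_2=Q_3=0$. Choosing $P_2+P_3=c$ then places the value of $\bar R^-$ in $\operatorname{span}\{a_{p+c},a_{p+c+1}\}$, for each of $c=0,1,2$. These planes meet only in zero, since any three consecutive $a_j$ are independent.

By symmetry, $\bar R^-$ depends on all six mechanisms only through their masses. Give $c$ chains the mechanisms $P=1$, $Q=1-P$, and the others $P=Q=0$. One intervention leaves the score in $\{c,c+1\}$. Taking $c=0,1,2$ again gives $\bar R^-=0$. Hence $\kappa(g)\ge3$.

**Higher orders.** Let $d\ge4$, $k\ge1$ and $n=2k+1$. The network consists of $X$ and $n$ blocks. Block $i$ has variables $T_{i,0},\dots,T_{i,i-1}$, and its *output* is $M_i=T_{i,i-1}$. The parent of $T_{i,0}$ is $X$, with coefficient $b$. For $t\ge1$, the parents of $T_{i,t}$ are $M_t$ and $T_{i,t-1}$, with coefficients $b$ and $2b$. The score is $\sum_iM_i$.

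**Lemma 4.3** (Block Network). *Let $a_0,\dots,a_n$ be any vectors of which every $k+1$ consecutive ones are linearly independent. Then every relation has $R_0=R_1=0$.*

*Proof.* We use measures $\omega$ that are products over blocks. An event *touches* a block if it intervenes inside it. An untouched block $i$ contributes a table entry indexed by its input $u=(X,M_1,\dots,M_{i-1})$, its inner values $w$, and its output.

*Step 1: programming a block.* Given $u$ and $w$, put on each variable of block $i$ the probe at the parent configuration specified by $(u,w)$. Up to sign, this gives a measure $\alpha_{u,w}$ that contributes zero whenever the block is touched. Its table is $+1$ at $(u,w,1)$, is $-1$ at $(u,w,0)$, and is zero elsewhere.

By adding multiples of these measures to any block measure, we can make its table vanish unless the output is a prescribed function of the input. We call this *programming* the block.

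*Rule $t$* outputs $1$ exactly when fewer than $t$ earlier outputs are $1$. Suppose that the first $i$ outputs sum to $y$, that all later blocks follow rule $t$, and that at most $s$ of the later blocks are touched. Then
$$\min(t,\ y+n-i-s)\ \le\ j\ \le\ \max(t,y)+s.\tag{1}$$
The lower bound holds because, if $j<t$, every untouched later block outputs $1$. The upper bound holds because only touched blocks can raise the count beyond $\max(t,y)$.

*Step 2: localizing.* Let $U$ be either $R^+$ with $s=k$, or $R^-$ with $s=k-1$. Suppose $U\ne0$.

If $U$ vanished whenever some block carries an $\alpha$, programming would never change its value. By (1), programming all blocks with rule $0$ confines that value to scores at most $s$, while rule $s+1$ confines it to scores at least $s+1$. This is impossible.

So let $i$ be the last block such that $U(\omega)\ne0$ for some $\omega$ with an $\alpha_{u,w}$ in block $i$. Later blocks can be programmed, in any product, without changing $U$. Program them in $\omega$ with rule $0$. If the outputs listed in $u$ sum to $y$, then $U(\omega)$ is supported in $[y,y+s+1]$.

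*Step 3: $R^-=0$.* If $U=R^-$, then $u$ has $X=1-x$. So $R^+(\omega)=0$, and hence $\bar R^-(\omega)=0$. But $R^-(\omega)$ is nonzero and supported on $k+1$ consecutive scores, contradicting independence.

Thus $R^-=0$, and so $\bar R^+=0$. It follows that no nonzero value of $R^+$ is supported on $k+1$ consecutive scores.

*Step 4: $R^+=0$.* Otherwise apply Step 2 to $R^+$. By Step 3, the entry of $R^+(\omega)$ at $y+k+1$ is nonzero. It comes only from events that touch $k$ later blocks and no others. In particular, $n-i\ge k$.

This entry depends on each earlier block only through its table entries at the input and output specified by $u$. By multilinearity, we may therefore assume that the first $i-1$ blocks consist of constant mechanisms with outputs as in $u$.

Let $\sigma$ be the measure on block $i$ that is constant at $(w,0)$, subsequently programmed with rule $y$. At input $u$, the measure $\sigma$ outputs $0$ and $\sigma+\alpha_{u,w}$ outputs $1$. At other inputs both follow rule $y$. Let $\omega^v$ be $\omega$ with $\sigma+v\alpha_{u,w}$ in block $i$. Since $\omega^1-\omega^0=\omega$, we have $R^+(\omega^v)\ne0$ for some $v\in\{0,1\}$. Program the later blocks of this $\omega^v$ with rule $y+v$.

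Consider a contributing event that touches $f$ of the first $i$ blocks, and let $y'$ be the sum of the first $i$ outputs. If $f=0$, then $y'=y+v$. If $f\ge1$, then
$$y+1-f\le y'\le y+f.$$
To see this, note that if block $i$ is touched, the earlier sum is within $f-1$ of $y$. If it is untouched, the earlier sum is within $f$ of $y$, and the block adds $1$ below $y$ and $0$ above $y$.

In all cases $|y'-(y+v)|\le f$. At most $k-f$ later blocks are touched and $n-i\ge k$, so (1) gives $y+v\le j\le y+v+k$. This contradicts Step 3. ∎

For $m\ge4$, take $d=m$ and $k=m-1$. Lemmas 4.1–4.3 give $\kappa(g)\ge m$. This completes Theorem 2.3 and, with Section 3, Theorem 2.5(a) and (b).

### 4.3 A LINK THAT NEEDS $2m-1$

So far the two models have shared the coefficient of the score. We now let it differ as well.

**Proof of Theorem 2.5(c).** Here $\chi(s)=\prod_{l=1}^m(s-l)$, and $V_0$ is spanned by $e^t,\dots,e^{mt}$. Put $k=2m-2$ and
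$$\varphi_*(t)=\frac12\int_{-1}^1g(h+t)\,dh=C\sum_l\binom{m-1}{l-1}^2\frac{e^{lt}}l.$$
The translates $g(h+\cdot)$, $|h|\le1$, lie in no affine hyperplane of $V_0$, because $1,e^h,\dots,e^{mh}$ are independent. So $\varphi_*$ is interior to their convex hull. Every element of $V_0$ near $\varphi_*$ is therefore $Eg(H_Y+\cdot)$ for a finitely supported $H_Y\in[-1,1]$.

The functions $t\xi'(t)+\delta(t)$ with $\xi,\delta\in V_0$ are exactly the solutions of $\chi(D)^2f=0$. Their first $2m$ Taylor coefficients are arbitrary. So there are linear maps $p\mapsto\xi[p]$ and $p\mapsto\delta[p]$, from polynomials of degree at most $k$ to $V_0$, with
$$t\,\xi[p]'(t)+\delta[p](t)=p(t)+O(t^{k+1}).\tag{2}$$
The inverse Laplace transform of $\chi(s)^{-2}$ is a solution that is $O(t^{2m-1})$. Its coefficient of $te^{lt}$ is $\chi'(l)^{-2}$, which is proportional to $\binom{m-1}{l-1}^2$. Hence, for some $\delta_*\in V_0$,
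$$t\varphi_*'(t)+\delta_*(t)=O(t^{k+1}).\tag{3}$$

Take the block network for this $k$, with $d=4$. Let $\mathcal D$ be the space of all vectors
$$\Big(\sum_qL_e(h^q)\,y_q(x(e),j(e))\Big)_e,$$
where the $y_q$ are arbitrary functions. For a tuple $p=(p_q)$ of polynomials of degree at most $k$, let $\Phi(p)$ be the vector obtained from $y_q(x,j)=p_q(j)$.

Apply Lemma 4.3 with $a_j=(1,j,\dots,j^k)$. Any $r$ annihilating the image of $\Phi$ is a relation, so it has $R_0=R_1=0$ and annihilates $\mathcal D$. Thus $\Phi$ maps onto $\mathcal D$.

For small $\gamma>0$, put $\eta=\gamma^{k+1}$, $\varepsilon=\gamma^{2k+2}$ and $\hat p_q(t)=\gamma^kp_q(t/\gamma)$. The coefficients of $\hat p_q$ are no larger in absolute value than those of $p_q$. Define
$$\psi_q=\varphi_*+\xi[\hat p_q],\qquad\varphi_q=\psi_q-\eta\,(\delta_*+\delta[\hat p_q]).$$
By Taylor's theorem, (2) and (3), uniformly for bounded $p$,
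$$\frac{\psi_q((1+\eta)\gamma j+\varepsilon x)-\varphi_q(\gamma j)}{\eta\gamma^k}=\gamma^{-k}\big[t\psi_q'+\delta_*+\delta[\hat p_q]\big]_{t=\gamma j}+O(\gamma)=p_q(j)+O(\gamma).$$
Using the left side as $y_q(x,j)$ defines an affine map $\Phi_\gamma$ into $\mathcal D$, and $\Phi_\gamma\to\Phi$ as $\gamma\to0$. Since $\Phi$ is linear and onto, $\Phi_\gamma$ has a zero $p(\gamma)$ for small $\gamma$, with $p(\gamma)\to0$.

The corresponding $\psi_q$ and $\varphi_q$ are near $\varphi_*$, so they can be realized by conditional laws of $H_Y$ given $h^q$. The model with the laws for $\psi_q$ and response $g(H_Y+(1+\eta)\gamma j+\varepsilon X)$ has the edge $X\to Y$. The model with the laws for $\varphi_q$ and response $g(H_Y+\gamma j)$ lacks it. They agree in all experiments of size at most $2m-2$. ∎

## 5 DISCUSSION

The special role of order one has precedents. Gail et al. (1984) showed that linear and exponential regressions are the ones whose treatment effects survive the omission of covariates. Removing the observed contribution of a treatment from an outcome is the idea behind the structural nested mean models of Robins (1994), and its difficulties for the logistic link are discussed by Robins & Rotnitzky (2004). Algorithm 3.3 uses the same idea, with additional interventions supplying the translates that a link of higher order requires. The argument by growing subspaces in Section 3 is familiar from weighted automata (Schützenberger 1961) and from moment bounds for mixtures (Chen & Moitra 2019).

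The closest identification result is that of Hyttinen et al. (2011). Their noisy-or model has order one, although it also permits probabilities $0$ and $1$. Saengkyongam & Silva (2020) and Kekić et al. (2025) obtain joint effects from single interventions when the noise or the mechanism is additive on the scale of the outcome. Without parametric assumptions, Hou et al. (2026) recover an ancestral graph from single interventions. The guarantees for direct edges in Varıcı et al. (2024) and Mazaheri et al. (2026) use intervention sizes that grow with in-degree or connectivity. To our knowledge, no earlier work characterizes the links for which a bounded size suffices, or exhibits links requiring each intermediate size.

Our results have several limits. They concern exact identification in the large sample limit, and the hidden edges we construct are weak. The counterexamples use one finitely valued latent variable that may influence all observed variables, so they do not settle the case of independent pairwise confounders. For $m=2,3$ we do not know whether $2m-1$ is attained. Finally, we have no formula for $\kappa(g)$ for every link. Theorem 2.5 shows that such a formula must involve more than the order.

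## 6 CONCLUSION

Additivity on some scale does not by itself make small experiments sufficient. For logistic and probit models, the worst case requires interventions as large as if nothing were known about functional form. Interventions of bounded size suffice precisely when the link is an exponential polynomial. For a link of order $m$ the required size lies between $m$ and $2m-1$, and for $m\ge4$ neither bound can be improved.
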